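# Characterizing Permutation-Invariant Graph Labeling with One Nonnegative Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that labels the nodes of a graph should not depend on how those nodes are numbered. Herzig et al. (2018) showed that, when nodes are identified by their features, this requirement is equivalent to a specific architecture with two nested sums. Their proof hashes the graph into a matrix and decodes it, and later results of this kind rely on injective encodings of multisets. Here we give a short proof that needs neither construction. We sum monomials over the edges, and observe that one nonnegative polynomial forces two inputs with the same sum to be relabelings of each other. The proof uses no auxiliary result, and covers arbitrary labeling functions and real features of any dimension.

## 1 Introduction

Many prediction problems ask for one label per node of a graph, such as a category for each object in a visual scene. A network receives the nodes in some order, but that order carries no information. Which architectures ignore it, while still expressing every labeling rule that ignores it?

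Theorem 1 of Herzig et al. (2018) gives an answer: sum over the neighbors of each node, sum over the nodes, and read each label from the total and the node's own feature. The substance of the theorem is that these sums lose nothing. Earlier arguments first design a way to store a collection of vectors in a sum, and then use it once for each level of aggregation.

Here we treat the graph as a flat set of edges, each tagged with the features of its endpoints. We never decode this set. We only check that a second input with the same sum has no edge outside it. This follows because a sum of nonnegative numbers vanishes only when every term does.

To summarize, we provide: a) a proof of the characterization whose key step is a single equation; b) explicit aggregation functions that serve all real-valued inputs, without a perfect hash; c) variants of the argument for incomplete graphs and for sums of dimension one.

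## 2 Graph Labeling

Fix the number of nodes $n$. An *input* $z$ consists of node features $z_i\in\mathbb R^d$ for $1\le i\le n$, and edge features $z_{i,j}\in\mathbb R^e$ for $i\ne j$.

**Definition 1.** For a permutation $\sigma$ of $\{1,\dots,n\}$, the *relabeled input* $\sigma(z)$ has features $[\sigma(z)]_i=z_{\sigma(i)}$ and $[\sigma(z)]_{i,j}=z_{\sigma(i),\sigma(j)}$.

A *graph labeling function* is a map $\mathcal F$ into $\mathbb R^n$, defined on any set of inputs that is closed under relabeling. No regularity is assumed.

**Definition 2.** We call $\mathcal F$ *graph-permutation invariant* (GPI) when $[\mathcal F(\sigma(z))]_k=[\mathcal F(z)]_{\sigma(k)}$ for every $z$, $\sigma$ and $k$.

An input is *identified* if $z_1,\dots,z_n$ are pairwise distinct. Herzig et al. impose this condition inside their proof, by supplying node features that identify the nodes. We place it in the statement, because the theorem is false without it (Section 3.2).

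## 3 Permutation Invariance from Nonnegativity

### 3.1 The Characterization

**Theorem 1** (Herzig et al., 2018). *A graph labeling function $\mathcal F$ on identified inputs is GPI if and only if, for some $L$ and $W$, there are functions $\phi:\mathbb R^{2d+e}\to\mathbb R^L$, $\alpha:\mathbb R^{d+L}\to\mathbb R^W$ and $\rho:\mathbb R^{d+W}\to\mathbb R$ with*

$$
[\mathcal F(z)]_k=\rho\Big(z_k,\ \sum_{i=1}^n\alpha\Big(z_i,\sum_{j\ne i}\phi(z_i,z_{i,j},z_j)\Big)\Big)\tag{1}
$$

*for every $z$ and $k$. The "if" direction also holds for inputs that are not identified.*

*Proof.* Write $S(z)$ for the second argument of $\rho$, and suppose Eq. 1 holds. Relabeling only reorders the terms of the sums, so $S(\sigma(z))=S(z)$. Hence $[\mathcal F(\sigma(z))]_k=\rho(z_{\sigma(k)},S(z))=[\mathcal F(z)]_{\sigma(k)}$.

Conversely, let $\mathcal F$ be GPI. Assume $n\ge2$, since for $n=1$ the label is already a function of $z_1$. Call the vectors $t_{i,j}=(z_i,z_{i,j},z_j)$ the *triples* of $z$. Let $\phi(t)$ list all monomials of degree at most $2n^2$ in the coordinates of $t$, and let $\alpha(x,s)=s$. Then $S(z)=\sum_{i\ne j}\phi(t_{i,j})$. Define

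$$
\rho(z_k,S(z))=[\mathcal F(z)]_k,
$$

and set $\rho=0$ at all other points. It remains to check that this definition is unambiguous.

Suppose that $S(z')=S(z)$ and $z'_l=z_k$, and write $t'_{i,j}$ for the triples of $z'$. The polynomial

$$
p(t)=\prod_{i\ne j}\|t-t_{i,j}\|_2^2
$$

is zero at the triples of $z$ and positive everywhere else. Its degree is below $2n^2$, so $p(t)=c\cdot\phi(t)$ for some vector $c$. Therefore

$$
\sum_{i\ne j}p(t'_{i,j})=c\cdot S(z')=c\cdot S(z)=\sum_{i\ne j}p(t_{i,j})=0,\tag{2}
$$

and so **every triple of $z'$ is a triple of $z$**.

In particular, each $z'_i$ equals some $z_{\sigma(i)}$, and $\sigma$ is a permutation because the $z'_i$ are distinct. Because the $z_i$ are distinct, $\sigma(l)=k$, and the only triple of $z$ that starts with $z'_i$ and ends with $z'_j$ is $t_{\sigma(i),\sigma(j)}$. Thus $z'=\sigma(z)$, and invariance gives $[\mathcal F(z')]_l=[\mathcal F(z)]_{\sigma(l)}=[\mathcal F(z)]_k$. $\qquad\blacksquare$

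### 3.2 Scope of the Characterization

**Repeated node features.** Let $\mathcal F$ be GPI on arbitrary inputs. Append pairwise distinct identifiers $u_i$ to the node features, and let $\mathcal F$ ignore them. The result is a GPI function on identified inputs. By Theorem 1, Eq. 1 computes $\mathcal F(z)$ for *every* $z$ once each $z_i$ is replaced by $(z_i,u_i)$. This is the form in which Herzig et al. use identifiers. A single choice of $\phi,\alpha,\rho$ works for all choices of distinct real $u_i$.

Some such device is necessary. Take $n=3$, $e=1$ and the GPI function $[\mathcal F(z)]_k=\sum_{j\ne k}z_{k,j}$. Let $z_{1,2}=z_{2,1}=1$, and let all other node and edge features be zero. The labels are $(1,1,0)$, but Eq. 1 assigns all three nodes the same label.

**Extension to incomplete graphs.** Herzig et al. also sketch a version for a fixed edge set $E$. Edge features are given only on $E$, relabelings are restricted to automorphisms, and the inner sum runs over those $j$ with $(i,j)\in E$. The "if" direction is unchanged.

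For the converse, keep $\phi$ and take $\alpha(x,s)=(\phi(x,0,x),\,s)$, so that isolated nodes are recorded too. Suppose $S(z')=S(z)$ and $z'_l=z_k$. Apply Eq. 2 to the first block of $S$, with the points $(z_i,0,z_i)$ in place of the triples. This gives a permutation $\sigma$ with $z'_i=z_{\sigma(i)}$ and $\sigma(l)=k$.

Now apply Eq. 2 to the second block, taking the product and the sums over $E$. For each $(i,j)\in E$ we obtain $(\sigma(i),\sigma(j))\in E$ and $t'_{i,j}=t_{\sigma(i),\sigma(j)}$. Since $\sigma$ maps the finite set $E$ injectively into itself, it is an automorphism. So $z'=\sigma(z)$, and the proof ends as before.

**Implications of the proof.** First, $\alpha$ only passes on its second argument, so on a complete graph one sum over the edges is fully expressive. Second, $\phi$ is a fixed polynomial map, and only $\rho$ depends on $\mathcal F$. If $\mathcal F$ is continuous, then $\rho$ can also be chosen continuous for any compact set of identified inputs. Finally, the dimension $L=W=\binom{2n^2+2d+e}{2d+e}$ is large, but does not depend on how many values a feature can take. If continuity is not required, $L=W=1$ suffices. The supplementary material proves the claims about continuity and dimension one.

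## 4 Related Work

Sum decompositions of invariant functions on sets were developed by Zaheer et al. (2017). Defining $\rho$ by showing that the sum determines the output is standard in that literature, and we borrow this step.

**Invariant functions on graphs.** The proof of Herzig et al. (2018) restricts to scalar edge features, folds node features into the edges, and assumes a perfect hash of the node features. It stores each neighborhood in a vector and stacks these vectors by outer products. It then deletes unused rows and columns, applies $\mathcal F$, and locates the answer through the hash. The indexing for vector features and for the deletion is omitted there. A hash with finitely many buckets also requires the identifiers to come from a fixed finite set. Our proof has none of these steps and no such restriction.

The closest later result is that of Fereydounian et al. (2022), for multi-round message passing. They state the distinctness hypothesis explicitly, note that it cannot be dropped, and handle repeated features by augmentation. Their proof builds injective multiset encodings from roots of polynomials, nests two of them, and shows that the result determines the graph. Tabaghi & Wang (2024) develop nested decompositions for identifiable tensors. Soeteman et al. (2026) prove a completeness theorem for networks with node identifiers, using a Hamel basis and a pairing function.

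**Injective sums.** One could also derive Theorem 1 by applying a known injective encoding to the triples. Such encodings come from discontinuous constructions on the reals (Wagstaff et al., 2019), from multisymmetric power sums (Maron et al., 2019), or from a finite witness theorem (Amir et al., 2023). A self-contained proof along these lines must include the proof of the encoding theorem. Our $\phi$ is the familiar monomial map, and allowing it a generous degree lets Eq. 2 replace that theorem.

**Moment problems.** Testing a measure against a nonnegative polynomial that vanishes on a given finite set is a classical idea, and is not ours. For example, de Castro & Gamboa (2012) use the product $\prod_i(x-x_i)^2$ to recover a nonnegative measure on an interval from its moments, and trace this line of work to Carathéodory. Our contribution is to apply the idea to edge triples, where the resulting inclusion of supports already yields Theorem 1.

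## 5 Conclusion

We proved the characterization of GPI functions from two facts: an identified graph is determined up to relabeling by its triples, and a product of squared distances detects any triple that does not belong. The result concerns expressive power only. It does not show that $\rho$ is easy to compute or learn, and we have not tried to minimize the dimension of the continuous construction.

## 6 Supplementary Material

We prove the two refinements stated in Section 3.2. The proof of Theorem 1 uses neither.

### 6.1 Theorem 1: A Continuous Readout

Let $\mathcal F$ be GPI, and continuous on a compact set $K$ of identified inputs. Take $\phi,\alpha,\rho$ from the proof of Theorem 1. The map $q(z,k)=(z_k,S(z))$ is continuous on the compact space $K\times\{1,\dots,n\}$, so it is a quotient map onto its compact image $Q\subset\mathbb R^{d+W}$. Since $\rho(q(z,k))=[\mathcal F(z)]_k$ is continuous, so is $\rho|_Q$.

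By the Tietze extension theorem, a continuous real function on a closed subset of Euclidean space extends continuously to the whole space. Any such extension of $\rho|_Q$ satisfies Eq. 1 on $K$.

### 6.2 Theorem 1: Sums of Dimension One

We adapt the digit encodings that Zaheer et al. (2017) and Xu et al. (2019) use for countable feature sets. Let $n\ge2$, and let $B_1,B_2,\dots$ enumerate the open balls in $\mathbb R^{2d+e}$ with rational center and radius. Keep $\alpha(x,s)=s$, and set

$$
\phi(t)=\sum_{m:\ t\in B_m}n^{-2m}.
$$

Then $S(z)=\sum_m c_m n^{-2m}$, where $c_m$ counts the triples of $z$ in $B_m$. Since $c_m\le n^2-n<n^2-1$, this is a base-$n^2$ expansion that never uses the largest digit. Hence $S(z)$ determines every $c_m$.

If some triple of $z'$ were not a triple of $z$, some $B_m$ would contain it and no triple of $z$, so $S(z')\ne S(z)$. This replaces Eq. 2, and the rest of the proof is unchanged. Thus Theorem 1 holds with $L=W=1$ and, by padding with zeros, with any prescribed $L,W\ge1$.
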